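\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exam}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{\LARGE\bf Random Asynchrony Slows Distributed Coordination Algorithms at Most Quadratically}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed coordination algorithm (DCA) given by a stochastic matrix can be run synchronously, or with a random set of agents updating at each step. This paper determines how much slower the second implementation can be. Suppose that the synchronous iteration halves disagreement in $\tau$ steps, that the update sets are independent and identically distributed, and that every agent updates with a probability in $[\alpha,\beta]$. We show that the asynchronous iteration halves the expected disagreement of any two agents in $O(\beta^2\tau^2/\alpha^3)$ steps. The bound does not depend on the number of agents or on the correlations among their clocks, and it requires neither self-loops nor reversibility. The exponent of $\tau$ is optimal. If the update probabilities may vary in time, the slowdown can be exponential.
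\end{abstract}

\section{Introduction}

In a linear distributed coordination algorithm (DCA), each agent repeatedly replaces its state by a weighted average of the states of its neighbors \cite{DeGroot}. The weights form a stochastic matrix $A$. They are usually designed for synchronous operation, whose speed can be read from the powers of $A$. A real network may instead update at unequal rates, with some agents sharing a clock and others excluding one another. One would like to know how much of the designed speed survives.

A deterministic asynchronous schedule can destroy convergence altogether \cite{XiaCao}. Random schedules behave better. Chen, Xia, Cao and L\"u \cite{CXCL} proved consensus for rooted matrices, without assuming positive diagonal entries, when the possible update sets separate the roots from one another. Their proof lets two nodes walk backward along a labelled directed cycle until they meet. Qin, Cao and Anderson \cite{QCA} obtained exponential convergence from a lower bound on the probability of a scrambling product. These arguments do not compare the asynchronous and synchronous speeds. For $N$ agents, the contraction factor in \cite{CXCL} is $1-\delta^M$, where $\delta$ is the least positive entry of $A$ and $M\ge N(N-1)/2$.

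Quantitative results are known in narrower settings. Elboim, Peres and Peretz \cite{EPP} treat independent Poisson clocks of equal rate, with bounds involving spectral gaps and the least stationary weight. The mean of the asynchronous iteration is a Markov chain with state-dependent laziness. Uniform laziness increases the mixing time at most linearly (see \cite{FW}), and so does bounded state-dependent laziness for reversible chains \cite{PS}. Without reversibility, Boczkowski, Peres and Sousi \cite{BPS} showed that a change of laziness can move the mixing time from order $n^{3/2}$ to order $n^2$. Moreover, the mean does not control the actual iteration. If two agents copy each other and share a fair coin as their clock, their mean states agree after one step, while their actual states are swapped forever.

This paper asks for the worst slowdown over all matrices and all joint laws of the clocks. To answer it, we replace the labelled cycle of \cite{CXCL} by a random route, on which one walker pursues the other. The contributions are as follows:
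\begin{itemize}
\item[a)] For i.i.d. update sets, the asynchronous consensus time is at most quadratic in the synchronous one. The factor in front depends only on the smallest and largest update probabilities. No separation condition on the clocks is imposed.
\item[b)] For rooted and possibly periodic matrices with separated clocks, a quadratic bound holds in terms of the time-averaged synchronous iteration. This quantifies the main theorem of \cite{CXCL} for i.i.d. schedules.
\item[c)] The exponent two is optimal in both bounds. For the time-varying schedules also allowed in \cite{CXCL}, no polynomial bound exists.
\end{itemize}

Section \ref{se:2} formulates the problem and Section \ref{se:3} states the results. Section \ref{se:4} sets out the steps of the upper bounds, Section \ref{se:5} constructs the slow examples, and Section \ref{se:6} concludes. The lemmas and the upper bounds are proved in the appendix.

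\section{Preliminaries and Problem Formulation}\label{se:2}

\subsection{Preliminaries}

Let $V=\{1,\dots,N\}$ and let $A=(a_{ij})$ be row stochastic. The graph $\mathcal G(A)$ has an edge from $j$ to $i$ when $a_{ij}>0$. A root is a node from which all nodes can be reached, and $A$ is rooted if a root exists. In that case the roots form the only closed class of the Markov chain with transition matrix $A$, and they support its unique stationary distribution $\pi$.

We write $\|\cdot\|$ for the total variation norm, which is half the $\ell^1$ norm, and $\Delta(x)=\max_i x_i-\min_i x_i$. The ergodic coefficient
$$\lambda(A)=\max_{i,j}\|A(i,\cdot)-A(j,\cdot)\|$$
is submultiplicative, and $\|A^k(i,\cdot)-\pi\|\le\lambda(A^k)$. Define
\begin{align*}
\tau&=\min\{k\ge1:\lambda(A^k)\le 1/2\},\\
\bar\tau&=\min\Big\{n\ge1:\lambda\Big(\frac1n\sum_{k=0}^{n-1}A^k\Big)\le 1/4\Big\}.
\end{align*}
The synchronous consensus time $\tau$ is finite exactly when $A$ is SIA (stochastic, indecomposable, aperiodic). The averaged time $\bar\tau$ is finite exactly when $A$ is rooted. Since $\sum_{k\ge0}\lambda(A^k)\le2\tau$, we have $\bar\tau\le8\tau$.

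A word $W$ is a finite sequence of agents, of length $|W|$, with positions numbered from $0$. For a word or an infinite sequence, $W[m,n)$ consists of those letters in positions $m,\dots,n-1$ that exist.

\subsection{Problem Formulation}

For $\sigma\subseteq V$, let $A_\sigma$ agree with $A$ in the rows indexed by $\sigma$ and with the identity in the other rows. A random schedule $\sigma_1,\sigma_2,\dots$ defines the asynchronous DCA
\begin{equation}\label{eq:dca}
x(k+1)=A_{\sigma_k}x(k).
\end{equation}
With $A_{\sigma_{k:1}}=A_{\sigma_k}\cdots A_{\sigma_1}$, put
$$d(k)=\max_{i,j}\EE\,\|A_{\sigma_{k:1}}(i,\cdot)-A_{\sigma_{k:1}}(j,\cdot)\|.$$
The \emph{asynchronous consensus time} is
$$T=\min\{k\ge1:d(k)\le1/2\}.$$
The norm is inside the expectation, so $T$ describes the realized iteration. If $\sigma_k=V$ for all $k$, then $T=\tau$.

Unless stated otherwise, the $\sigma_k$ are i.i.d. with an arbitrary law on $2^V$ such that $p_v=\PP(v\in\sigma_1)>0$ for every $v$. We set
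$$\alpha=\min_v p_v,\qquad \beta=\max_v p_v,\qquad \kappa=\beta/\alpha .$$
The difference between the clocks of two agents is measured by the Jaccard distance
$$J(u,v)=1-\frac{\PP(u\in\sigma_1\text{ and }v\in\sigma_1)}{\PP(u\in\sigma_1\text{ or }v\in\sigma_1)}.$$

\begin{prop}\label{prop:sub}
We have $d(s+t)\le d(s)d(t)$. Consequently, for all $i,j$, $k$ and $x(1)\in\mathbb R^N$,
\begin{align*}
\EE|x_i(k+1)-x_j(k+1)|&\le 2^{-\lfloor k/T\rfloor}\Delta(x(1)),\\
\EE\,\Delta(x(k+1))&\le N\,2^{-\lfloor k/T\rfloor}\Delta(x(1)).
\end{align*}
\end{prop}

{\em Proof:} Write the product of length $s+t$ as $MM'$, with independent factors of lengths $s$ and $t$. The difference of two rows of $M$ equals $\rho(\mu-\nu)$, where $\rho$ is their distance and $\mu,\nu$ are probability vectors. By convexity, $\EE\|(\mu-\nu)M'\|\le d(t)$ given $M$. This proves the first claim. The others follow from $|(\mu-\nu)x|\le\|\mu-\nu\|\Delta(x)$ and $\Delta(x)\le\sum_j|x_j-x_1|$. \hfill$\square$

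The problem is to bound $T$ in terms of $\tau$, $\alpha$ and $\beta$ alone.

\section{Bounds on the Random Asynchronous Consensus Time}\label{se:3}

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

\begin{theo}\label{th:main}
For every SIA matrix $A$ and every i.i.d. schedule,
$$T\le C\,\kappa^2\,\frac{\tau^2}{\alpha}.$$
\end{theo}

The factor $1/\alpha$ is the mean waiting time of the slowest agent. When $\kappa$ is bounded, Proposition \ref{prop:sub} shows that (\ref{eq:dca}) reduces $\EE\Delta(x)$ by a factor $\varepsilon\le1/2$ within $O(\alpha^{-1}\tau^2\log(N/\varepsilon))$ steps. The estimate is uniform over all clock correlations. It holds when many agents share one clock, and also when their clocks differ only with a tiny probability.

A periodic matrix has $\tau=\infty$, and consensus must then come from differences between the clocks.

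\begin{theo}\label{th:rooted}
Let $A$ be rooted, let the schedule be i.i.d., and let $\eta\in(0,1]$ satisfy $J(u,v)\ge\eta$ for all distinct roots $u,v$. Then
$$T\le C\,\frac{\kappa}{\eta}\,\frac{\bar\tau^2}{\alpha}.$$
\end{theo}

Condition e) of \cite[Theorem 1]{CXCL}, applied to the set of roots, guarantees that such an $\eta$ exists. The two practical cases considered there have explicit constants:
\begin{itemize}
\item[a)] A global clock selects one agent at each step. Then $\eta=1$ is admissible.
\item[b)] The agents have independent clocks and $\beta<1$. Then $\eta=1-\beta$ is admissible.
\end{itemize}

\begin{theo}\label{th:lower}
For every even $m\ge800$ there is an irreducible SIA matrix with $N\le2m^2$ and $\tau\le110m$ that has the following properties. Given $0<\alpha<\beta\le1$ with $\kappa=\beta/\alpha\ge2$, there are probabilities $p_v$, with minimum $\alpha$ and maximum $\beta$, such that
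\begin{itemize}
\item[a)] every i.i.d. schedule with these marginals satisfies $T>m^2/(200\alpha)$;
\item[b)] some i.i.d. schedule with these marginals satisfies $T>\kappa m^2/(800\alpha)$.
\end{itemize}
Furthermore,
\begin{itemize}
\item[c)] there are deterministic probabilities $p_v(k)\in[1/8,3/4]$ for which $T>e^{m/20}$, when the events $\{v\in\sigma_k\}$ are all independent and have probabilities $p_v(k)$.
\end{itemize}
\end{theo}

Thus, for each fixed $\kappa\ge2$ and large $\tau$, the worst value of $T$ over matrices with synchronous time at most $\tau$ has order exactly $\tau^2/\alpha$. By part a), this order is already attained by independent clocks and by a global clock. Part b) shows that the dependence on $\kappa$ cannot be dropped. We do not determine its exact power, which lies between one and two. The schedule in part c) satisfies the hypotheses of \cite[Theorem 1]{CXCL}, so those hypotheses give no polynomial rate.

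\section{Technical Skeleton}\label{se:4}

First, we represent the rows of the product by walkers, as in \cite{CXCL,EPP}. Since the schedule is i.i.d., $A_{\sigma_{t:1}}$ has the same law as $M_t=A_{\sigma_1}\cdots A_{\sigma_t}$. A \emph{route} from $i$ is a Markov chain $\gamma_0=i,\gamma_1,\dots$ with transition matrix $A$, independent of the schedule. A \emph{token} on this route has index $n_t$ and location $X_t=\gamma_{n_t}$, where
$$n_0=0,\qquad n_t=n_{t-1}+\mathbf 1\{X_{t-1}\in\sigma_t\}.$$
Given the schedule, $X_t$ has law $M_t(i,\cdot)$. In a \emph{coupling} of two tokens, both use the same schedule and each has this conditional law. Their routes may be dependent.

\begin{lemm}\label{lem:couple}
Let $k_1\ge1$. Suppose that for all $i,j$ there are a coupling of tokens $X,X'$ from $i,j$ and an event $\Omega$ such that $\PP(\Omega)\ge3/16$ and
$$\EE\big[\mathbf 1_\Omega\,\#\{t\ge0:X_t\ne X'_t\}\big]\le k_1 .$$
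Then $T\le102k_1$.
\end{lemm}

Give agent $v$ the \emph{weight} $w_v=\beta/p_v\in[1,\kappa]$, and let $h(W)$ be the total weight of a word $W$. Given the routes, $h(\gamma[0,n_t))-\beta t$ is a martingale with bounded increments. Hence, for stopping times $S\le S'$ of finite mean,
\begin{equation}\label{eq:wald}
\EE\,h(\gamma[n_S,n_{S'}))=\beta\,\EE(S'-S).
\end{equation}

Second, we compare routes by an edit distance. Inserting or deleting a letter costs $1$, and replacing $u$ by $v$ costs $J(u,v)\le1$. Let $D(W,W')$ be the infimum of the total costs of transforming $W$ into $W'$. Then $D$ is symmetric, satisfies the triangle inequality, and obeys
$$D(UW,U'W')\le D(U,U')+D(W,W').$$

\begin{lemm}\label{lem:edit}
For all words $W,W'$ the following hold.
\begin{itemize}
\item[a)] $\big||W|-|W'|\big|\le D(W,W')$ and $|h(W)-h(W')|\le\kappa D(W,W')$.
\item[b)] $D(W[m,n),W'[m,n))\le2D(W,W')$ for $0\le m\le n$.
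\item[c)] Start two tokens simultaneously on $WZ$ and $W'Z$, where $Z$ is a fixed infinite sequence. The first time at which both have entered $Z$ has mean at most $(|W|+|W'|)/\alpha$. At that time, the part of $Z$ between them has expected weight at most $\kappa D(W,W')$.
\end{itemize}
\end{lemm}

Third, we study a \emph{pursuit}. Two tokens lie on the same route $\gamma$, a follower at index $a_t$ and a leader at index $b_t\ge a_t$. Let $\mathcal F_t$ contain the past up to time $t$, including the route up to index $b_t$. Given $\mathcal F_t$, the rest of the route is a Markov chain with matrix $A$, independent of the future schedule. The \emph{gap} is
$$G_t=h(\gamma[a_t,b_t))\in\{0\}\cup[1,\infty).$$
If $u=\gamma_{a_t}$ and $v=\gamma_{b_t}$, then
$$G_{t+1}-G_t=w_v\mathbf 1\{v\in\sigma_{t+1}\}-w_u\mathbf 1\{u\in\sigma_{t+1}\}.$$
So $G$ is a nonnegative martingale. If it reaches $0$, the tokens stay together forever. By the maximal inequality,
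\begin{equation}\label{eq:doob}
\PP\big(\sup\nolimits_tG_t>K\mid\mathcal F_0\big)\le G_0/K.
\end{equation}
Define the \emph{cost} $c_{t+1}$ of this step to be $1$ if exactly one token moves, $J(u,v)$ if both move, and $0$ otherwise. The definition of $D$ and Lemma \ref{lem:edit} a) give
\begin{gather}
D(\gamma[a_s,a_t),\gamma[b_s,b_t))\le c_{s+1}+\dots+c_t,\label{eq:align}\\
|G_{t+1}-G_t|\le\kappa c_{t+1}.\label{eq:jump}
\end{gather}

\begin{lemm}\label{lem:budget}
Let $K\ge1$, and let $\zeta$ be the first time at which $G_t=0$ or $G_t>K$. Then
$$\EE\sum_{t<\zeta}\frac{c_{t+1}}{G_t}\le16K.$$
\end{lemm}

A pursuit therefore has a limited budget. The difficulty is that it may spend this budget very slowly, because the two tokens may keep seeing nearly identical clocks.

Fourth, we introduce one number that controls both the initial gap and the rate of spending. Let $A$ be SIA and put
$$\ell=7\tau,\qquad H=22\kappa\ell,$$
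so that $\lambda(A^\ell)<0.01$. A \emph{template} is a word $Y$ with $H\le h(Y)<H+\kappa$. There are finitely many templates, each of length at least $22\ell$. Call $Y$ a \emph{$q$-template} if a route started from $\pi$ satisfies
$$\PP_\pi\big(D(\gamma[0,|Y|),Y)\le q\big)\ge0.9 .$$
Let $Q$ be the minimum of $\ell$ and the least $q\ge0$ for which a $q$-template exists. Only finitely many distances occur here, so this least value is attained, and
\begin{equation}\label{eq:min}
\PP_\pi\big(D(\gamma[0,|Y|),Y)<Q\big)<0.9
\end{equation}
for every template $Y$.

\begin{lemm}\label{lem:entry}
For all $i,j$ there are a coupling of tokens from $i,j$ and a stopping time $t_1$, with $\EE t_1\le4\ell/\alpha$, such that with probability at least $1/4$ a pursuit with gap at most $24\kappa Q$ begins at $t_1$.
\end{lemm}

A \emph{block} of a pursuit starts at a stopping time $s$ and ends as soon as the leader has travelled a further weight of at least $3H$. Put $\theta=Q/(28H)$.

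\begin{lemm}\label{lem:block}
If $0<G_s\le5H$, then, conditionally on $\mathcal F_s$, the total cost of the block starting at $s$ is at least $\theta G_s$ with probability at least $0.09$.
\end{lemm}

The reason is that a cheap pursuit forces the route ahead to resemble repetitions of the word currently between the tokens. This is an approximate form of the classical fact that a solution of $UZ=ZU'$ is periodic \cite{LS}. The repetitions would then provide a template that is too good for (\ref{eq:min}).

Finally, Lemmas \ref{lem:budget} and \ref{lem:entry} give a budget of order $\kappa Q$, and Lemma \ref{lem:block} spends an amount of order $Q/H$ per block. The unknown $Q$ cancels. There are $O(\kappa H)$ blocks, each of mean duration $O(H/\beta)$, and Theorem \ref{th:main} follows.

\section{Examples}\label{se:5}

This section proves Theorem \ref{th:lower}. The first two examples use holding times to equalize the durations of cycles of different lengths, a mechanism that appears in \cite{BPS}. The third uses a moving trap, in the spirit of the exponential examples for time-varying graphs in \cite{OT}.

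The agents are the pairs $(j,r)$ with $0\le j<m$ and $0\le r<m+j$. Those with the same $j$ form lane $j$. Agent $(j,r)$ copies $(j,r+1)$, except that the last agent of each lane takes the uniform average of the $m$ agents $(j',0)$. A route thus runs through lanes whose lengths are independent and uniform on $\{m,\dots,2m-1\}$.

Any two routes enter a new lane within $2m$ steps. Suppose their entrance times differ by $g>0$. Their next lane lengths can be coupled so that this difference drops by $\min(g,m/2)$ with probability at least $1/2$. After at most four successes they enter simultaneously and can choose the same lane. Hence $\lambda(A^{10m})\le15/16$. Since $(15/16)^{11}<1/2$, we get $\tau\le110m$.

For $\kappa\ge2$, set $p_v=\beta/w_v$, where
$$w_{(j,r)}=\begin{cases}\kappa-j/m,&r<m,\\ 1,&r\ge m.\end{cases}$$
Every lane has weight $\Lambda=\kappa m$. Define the phase $\phi(j,r)=\sum_{r'<r}w_{(j,r')}$. A token from $v$ that has travelled weight $h_t$ is at an agent of phase $\phi(v)+h_t$ modulo $\Lambda$.

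Let $z_v=\exp(2\pi\mathrm i\,\phi(v)/\Lambda)$, where in this formula and the next paragraph $\pi$ is the usual constant. The agents $v=(0,0)$ and $v'=(0,m/2)$ have $z_v=1$ and $z_{v'}=-1$. Suppose that $R_t$ is a function of the schedule and that, from both starting points,
\begin{equation}\label{eq:var}
\EE(h_t-R_t)^2\le\Lambda^2/200.
\end{equation}
Then $(M_tz)_v$ and $-(M_tz)_{v'}$ both lie within mean distance $2\pi/\sqrt{200}<1/2$ of $\exp(2\pi\mathrm iR_t/\Lambda)$. Therefore
$$2d(t)\ge\EE|(M_tz)_v-(M_tz)_{v'}|>1.$$

\begin{exam}[arbitrary clocks]
Take $R_t=\beta t$. The martingale $h_t-R_t$ has increments of conditional variance at most $p_uw_u^2\le\beta\kappa$, where $u$ is the current agent. So (\ref{eq:var}) holds for $t\le m^2/(200\alpha)$. This proves part a).
\end{exam}

\begin{exam}[nested clocks]
Let $\xi_t$ be independent and uniform on $[0,1]$, and put
$$\sigma_t=\{u:\xi_t\le p_u\},\qquad R_t=\kappa\,\#\{s\le t:\xi_s\le\alpha\}.$$
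At agent $u$, the increment of $h_t-R_t$ has mean zero and variance
$$\beta(\kappa-w_u)=p_uw_u(\kappa-w_u)\le\kappa p_u .$$
Thus $\EE(h_t-R_t)^2\le\kappa\,\EE n_t$. A stretch of weight $h_t$ meets at most $h_t/\Lambda+2$ lanes, so $n_t\le2h_t/\kappa+4m$. By (\ref{eq:wald}),
$$\EE(h_t-R_t)^2\le2\beta t+4\kappa m .$$
As $\kappa m\ge1600$, (\ref{eq:var}) holds for $t\le\kappa m^2/(800\alpha)$. This proves part b).
\end{exam}

\begin{exam}[time-varying clocks]
Use the weights and phases for $\kappa=2$, so that $\Lambda=2m$. Let $p_u(k)=1/(4w_u)$ if $\phi(u)+k/2$ lies in $[0,m/2)$ modulo $m$, and $p_u(k)=3/(4w_u)$ otherwise.

Fix $k\le e^{m/20}$. A row of $A_{\sigma_{k:1}}$ is the conditional law of a token that reads $\sigma_k,\dots,\sigma_1$ in this order. Choose $v$ in lane $0$ with $\phi(v)+k/2$ within $1$ of a multiple of $2m$. Choose $v'$ in lane $0$ with phase differing from $\phi(v)$ by $m$. For the token from $v$, let $y_s$ be
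$$\phi(v)+h_s+(k-s)/2$$
minus the multiple of $m$ nearest to its initial value, and do the same for $v'$. Then $|y_0|\le1$, and the increments lie in $[-1/2,3/2]$. While $|y_s|<m/4$, their conditional mean is $-1/4$ if $y_s\ge0$ and $1/4$ if $y_s<0$.

Suppose that $y$ first leaves $(-m/4,m/4)$ at time $s_2$, through the upper end. Let $s_1$ be the last earlier time with $y\le2$. Then $y_s>0$ for $s_1\le s<s_2$, so the $n=s_2-s_1$ centered increments sum to at least $(m-8+n)/4$. For fixed $s_1,s_2$, the Azuma--Hoeffding inequality bounds the probability of such a sum by
$$\exp\big(-(m-8+n)^2/(32n)\big)\le e^{1-m/8}.$$
The lower end is treated in the same way. The probability of leaving by time $k$ is thus at most $k(k+1)e^{1-m/8}<1/4$.

The token from $v$ therefore ends within $m/4$ of phase $0$ modulo $2m$ with probability above $3/4$. The token from $v'$ does so with probability below $1/4$. Hence $d(k)>1/2$, which proves part c).
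\end{exam}

\section{Conclusions}\label{se:6}

With fixed update probabilities of bounded ratio, an i.i.d. asynchronous schedule can square the consensus time of a DCA, measured in mean waiting times, and can do no worse. This holds for every SIA matrix and every correlation among the clocks. Time-varying probabilities can make the slowdown exponential. Two questions remain open. The first is whether $\kappa^2$ in Theorem \ref{th:main} can be replaced by $\kappa$. The second is whether equal update probabilities, with arbitrary correlations, always give $T=O(\tau/\alpha)$.

\appendix[Technical Details]

\textbf{Proof of Lemma \ref{lem:couple}:} Let $k=\lceil16k_1\rceil\le17k_1$. Then
$$\sum_{t<k}\PP(X_t=X'_t)\ge\frac{3k}{16}-k_1\ge\frac k8 ,$$
so $\PP(X_t\ne X_t')\le7/8$ for some $t<k$. The coupling inequality, applied conditionally on the schedule, gives $\EE\|M_t(i,\cdot)-M_t(j,\cdot)\|\le7/8$. This norm is nonincreasing in $t$, because $M_{t+1}=M_tA_{\sigma_{t+1}}$. Hence $d(k)\le7/8$, and $d(6k)<1/2$ by Proposition \ref{prop:sub}. \hfill$\square$

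\textbf{Proof of Lemma \ref{lem:edit}:} For a) and b) it suffices to check a single edit.

a) An insertion or deletion changes the length by $1$ and the weight by at most $\kappa$. For a replacement, assume $p_u\ge p_v$. The definition of $J$ gives $J(u,v)\ge1-p_v/p_u$. Hence
$$|w_u-w_v|=w_v(1-p_v/p_u)\le\kappa J(u,v).$$

b) A replacement changes the window $[m,n)$ by at most the same replacement. An insertion or deletion changes it by at most one insertion and one deletion.

c) Let $S_W$ be the time needed to traverse $W$ from time $0$, defined for all words from the same schedule. Each letter takes mean time at most $1/\alpha$, which gives the first claim. By (\ref{eq:wald}), the expected weight between the tokens at time $\max(S_W,S_{W'})$ equals $\beta\,\EE|S_W-S_{W'}|$. It remains to prove
\begin{equation}\label{eq:passage}
\EE|S_W-S_{W'}|\le D(W,W')/\alpha .
\end{equation}
The left side satisfies the triangle inequality, so we may assume that the words differ by one edit, followed by a common suffix $B$.

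The tokens reach the edited position together. Let $s,s'$ be the times at which they enter $B$. For an insertion or deletion, $\EE|s-s'|\le1/\alpha$. For a replacement of $u$ by $v$, consider the first subsequent update set that contains $u$ or $v$. With probability $J(u,v)$ it contains only one of them, and the other token then waits a further mean time of at most $1/\alpha$. So $\EE|s-s'|\le J(u,v)/\alpha$.

On $B$ neither token can overtake the other. Thus the one entering at $\min(s,s')$ finishes no later than the one entering at $\max(s,s')$. Both entrance times are stopping times, and each traversal has mean duration $h(B)/\beta$. It follows that $\EE|S_W-S_{W'}|=\EE|s-s'|$, proving (\ref{eq:passage}). This last step is the principle of Crandall and Tartar \cite{CT} that maps preserving order and mean are nonexpansive in $L^1$. \hfill$\square$

\textbf{Proof of Lemma \ref{lem:budget}:} Define
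$$F(x)=\begin{cases}x\,(1+\log(2K/x)),&0<x\le2K,\\ 2K,&x>2K,\end{cases}$$
and $F(0)=0$. This function is concave, takes values in $[0,2K]$, and has $F''(x)=-1/x$ on $(0,2K)$. If $1\le x\le K$, $|y|\ge1$ and $x+y\ge0$, then
$$F(x)+F'(x)y-F(x+y)\ge\frac1{2(x+1)}\ge\frac1{4x}.$$
Indeed, the left side increases with $|y|$ on each side of $0$, and Taylor's formula gives the bound at $y=\pm1$.

Let $\delta_t$ be the conditional probability, given $\mathcal F_t$, that exactly one token moves. On that event $|G_{t+1}-G_t|\ge1$. The probability that both move, multiplied by $J(\gamma_{a_t},\gamma_{b_t})$, is at most $\delta_t$. Hence $\EE[c_{t+1}\mid\mathcal F_t]\le2\delta_t$. Since $G$ is a martingale, on $\{t<\zeta\}$ we obtain
$$\EE[F(G_t)-F(G_{t+1})\mid\mathcal F_t]\ge\frac{\delta_t}{4G_t}\ge\frac{\EE[c_{t+1}\mid\mathcal F_t]}{8G_t}.$$
Summing over $t$ and using $0\le F\le2K$ proves the lemma. \hfill$\square$

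\textbf{Proof of Lemma \ref{lem:entry}:} Run the tokens on independent routes until the first time $t_0$ at which both have made at least $\ell$ steps. Then $\EE t_0\le2\ell/\alpha$.

At $t_0$, discard the untravelled parts and draw two new routes from the current locations, using fresh randomness. Couple them so that their states at index $\ell$ agree with probability at least $0.99$, and let them coincide from there on when this happens. Given the schedule and the other original route, the index reached by either token at $t_0$ is a stopping time of its own route. By the strong Markov property, the replacement does not change the joint law of the schedule and that token's route. We therefore have a coupling.

Let $W,W'$ be the first $\ell$ letters of the new routes. We claim that
\begin{equation}\label{eq:close}
\PP\big(D(W,W')\le12Q\big)\ge0.58 .
\end{equation}
If $Q=\ell$, this is clear from $D(W,W')\le\ell$. Otherwise let $Y$ be a $Q$-template, of length $L$.

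We first compare the windows of $Y$ with one another. Fix $0\le r\le L-\ell$. With probability at least $0.8$, a stationary route has both $\gamma[0,L)$ and $\gamma[r,r+L)$ within distance $Q$ of $Y$. By Lemma \ref{lem:edit} b), the word $\gamma[r,r+\ell)$ is then within $2Q$ of both $Y[r,r+\ell)$ and $Y[0,\ell)$. This gives the deterministic bound
\begin{equation}\label{eq:windows}
D(Y[r,r+\ell),Y[0,\ell))\le4Q .
\end{equation}

Now let $\gamma$ be the original route of the first token, and let $n\ge\ell$ be its index at $t_0$. By the strong Markov property above, $W$ has the law of $\gamma[n,n+\ell)$. The law of $\gamma_\ell$ is within $0.01$ of $\pi$, so
$$D(\gamma[\ell,\ell+L),Y)\le Q$$
with probability at least $0.89$. By (\ref{eq:wald}), $\EE h(\gamma[0,n))\le2\kappa\ell$. Hence $h(\gamma[0,n))\le20\kappa\ell$ with probability at least $0.9$. When both events occur, Lemma \ref{lem:edit} a) gives
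$$h(\gamma[\ell,n+\ell))\le21\kappa\ell\le H-\kappa Q\le h(\gamma[\ell,\ell+L)),$$
and so $n\le L$. Apply Lemma \ref{lem:edit} b) and (\ref{eq:windows}) with $r=n-\ell$ to obtain
$$D(\gamma[n,n+\ell),Y[0,\ell))\le6Q .$$
Thus $W$ is within $6Q$ of $Y[0,\ell)$ with probability at least $0.79$. The same holds for $W'$, and (\ref{eq:close}) follows.

Let $\Omega_0$ be the event that $D(W,W')\le12Q$ and the new routes agree at index $\ell$. Then $\PP(\Omega_0)\ge0.57$. Let $t_1$ be the first time at which both tokens have traversed their words $W,W'$, so that $\EE t_1\le4\ell/\alpha$. On $\Omega_0$, the common continuation is a fresh route, unexplored beyond the leader, and a pursuit begins at $t_1$. The schedule after $t_0$ is independent of the new routes. Lemma \ref{lem:edit} c) therefore bounds the conditional mean of the initial gap by $12\kappa Q$. By Markov's inequality, the gap is at most $24\kappa Q$ with conditional probability at least $1/2$. This includes the case $Q=0$, in which the gap is zero almost surely. \hfill$\square$

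\textbf{Proof of Lemma \ref{lem:block}:} Write $G=G_s$. Let $U=\gamma[a_s,b_s)$, of length $g\ge1$ and weight $G$, and let $Z=\gamma[b_s,\infty)$. Denote the infinite repetition of $U$ by $U^\infty$. Let $L>\ell$ be the least integer with $h(U^\infty[\ell,L))\ge H$. Then $Y=U^\infty[\ell,L)$ is a template determined by $\mathcal F_s$. Moreover,
$$h(U^\infty[0,L))\le\kappa\ell+H+\kappa\le2H .$$
Since $G\le5H$, this implies
\begin{equation}\label{eq:periods}
\lceil L/g\rceil\le2H/G+1\le7H/G .
\end{equation}

Let $c$ be the total cost of the block, and let $n$ be the number of steps the leader makes in it. Fix $r\le n$. When the leader has made $r$ steps, the follower has traversed a prefix of $UZ$. By (\ref{eq:align}), this prefix is within distance $c$ of $Z[0,r)$. Its length thus differs from $r$ by at most $c$, and so
$$D\big((UZ)[0,r),Z[0,r)\big)\le2c .$$
Put $f(r)=D(Z[0,r),U^\infty[0,r))$. For $r\le g$ the last display says that $f(r)\le2c$. For $g<r\le n$ we have
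\begin{align*}
(UZ)[0,r)&=U\,Z[0,r-g),\\
U^\infty[0,r)&=U\,U^\infty[0,r-g),
\end{align*}
which gives $f(r)\le2c+f(r-g)$. By induction,
$$f(r)\le2c\lceil r/g\rceil\qquad(r\le n).$$

Suppose now that $c<\theta G$. By (\ref{eq:periods}),
$$f(r)<14\theta H=Q/2\qquad(r\le\min(L,n)).$$
If $n\le L$, Lemma \ref{lem:edit} a) would give
$$3H\le h(Z[0,n))\le2H+\kappa Q/2<3H,$$
which is impossible. Hence $L<n$, and Lemma \ref{lem:edit} b) yields
$$D(Z[\ell,L),Y)\le2f(L)<Q .$$
Given $\mathcal F_s$, the sequence $Z$ is a route from $\gamma_{b_s}$. The law of $Z[\ell,L)$ is therefore within $0.01$ of the law of the first $|Y|$ letters of a stationary route. By (\ref{eq:min}), the last display has conditional probability below $0.91$. \hfill$\square$

\textbf{Proof of Theorem \ref{th:main}:} Use the coupling of Lemma \ref{lem:entry}. Condition on the past at $t_1$, on the event that a pursuit with gap at most $24\kappa Q$ begins, and count time from $t_1$. If $G_0=0$, the tokens have already merged. Otherwise $Q>0$, and $K=96\kappa Q$ satisfies $1\le K\le5H$. Define $\zeta$ as in Lemma \ref{lem:budget}.

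Divide time into consecutive blocks, and let $B$ be the number of blocks that start before $\zeta$. Call a block starting at $s$ \emph{costly} if its cost is at least $\theta G_s$. By Lemma \ref{lem:block}, the expected number of costly blocks that start before $\zeta$ is at least $0.09\,\EE B$.

Consider a costly block that ends no later than $\zeta$. As long as the cost accumulated in it is below $\theta G_s$, inequality (\ref{eq:jump}) gives
$$G_t\le(1+\kappa\theta)G_s\le2G_s .$$
The steps taken from such times have total cost at least $\theta G_s$. The block therefore contributes at least $\theta/2$ to the sum in Lemma \ref{lem:budget}. At most one block starts before $\zeta$ and ends after it. Consequently,
$$0.09\,\EE B\le1+\frac{32K}{\theta},\qquad \frac K\theta=2688\,\kappa H .$$

By (\ref{eq:wald}), each block has conditional mean duration at most $(3H+\kappa)/\beta\le4H/\beta$. Hence
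$$\EE\zeta\le\frac{4H}{\beta}\,\EE B\le C\,\frac{\kappa H^2}{\beta}\le C\,\frac{\kappa^2\tau^2}{\alpha}.$$
In particular, $\zeta$ is finite almost surely. By (\ref{eq:doob}), $G_\zeta=0$ with probability at least $3/4$.

Removing the conditioning, we obtain an event $\Omega$ of probability at least $3/16$ on which the tokens coincide from time $t_1+\zeta$ onward, with $\EE[\mathbf 1_\Omega(t_1+\zeta)]\le C\kappa^2\tau^2/\alpha$. Lemma \ref{lem:couple} completes the proof. \hfill$\square$

\textbf{Proof of Theorem \ref{th:rooted}:} We begin with a shift-coupling \cite{AT}. Let $n=\bar\tau$. Take a route $\gamma$ from $i$ and an index $a$, uniform on $\{0,\dots,n-1\}$ and independent of $\gamma$. Take $(\gamma',b)$ in the same way from $j$. The laws of $\gamma_a$ and $\gamma'_b$ are within $1/4$ of each other and within $1/4$ of $\pi$. We can therefore couple the stopped routes so that, with probability at least $1/2$, $\gamma_a=\gamma'_b$ and this agent is a root. On that event, continue both by the same fresh route, which stays among the roots.

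Since $D(\gamma[0,a),\gamma'[0,b))\le n$, Lemma \ref{lem:edit} c) and Markov's inequality apply. With probability at least $1/4$, a pursuit among the roots begins with gap at most $2\kappa n$, at a time of mean at most $2n/\alpha$.

Put $K=8\kappa n$, and stop $G$ when it first exceeds $K$. By (\ref{eq:doob}), it is never stopped with conditional probability at least $3/4$. The stopped martingale is bounded by $K+\kappa\le2K$.

Suppose that the tokens occupy distinct roots $u,v$, named so that $p_u\le p_v$. Exactly one of them moves with probability at least $\eta p_v$, and the gap then changes by at least $w_v$. The conditional variance of the step is thus at least $\eta p_vw_v^2\ge\eta\beta$. Martingale increments are orthogonal, so the expected number of such steps before stopping is at most $4K^2/(\eta\beta)$.

Let $\Omega$ be the event that this pursuit begins and is never stopped. Lemma \ref{lem:couple} applies with
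$$k_1=\frac{2n}{\alpha}+\frac{4K^2}{\eta\beta}\le C\,\frac{\kappa\bar\tau^2}{\eta\alpha},$$
and the theorem follows. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{DeGroot} M. H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol. 69, 1974.
\bibitem{XiaCao} W. Xia and M. Cao, ``Sarymsakov matrices and asynchronous implementation of distributed coordination algorithms,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{CXCL} Y. Chen, W. Xia, M. Cao, and J. L\"u, ``Random asynchronous iterations in distributed coordination algorithms,'' arXiv:1804.10554.
\bibitem{QCA} Y. Qin, M. Cao, and B. D. O. Anderson, ``Lyapunov criterion for stochastic systems and its applications in distributed computation,'' arXiv:1902.04332.
\bibitem{EPP} D. Elboim, Y. Peres, and R. Peretz, ``The asynchronous DeGroot dynamics,'' arXiv:2209.05764.
\bibitem{FW} S. Fried and G. Wolfer, ``On the $\alpha$-lazy version of Markov chains in estimation and testing problems,'' arXiv:2105.09536.
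\bibitem{PS} Y. Peres and P. Sousi, ``Mixing times are hitting times of large sets,'' \emph{J. Theoret. Probab.}, vol. 28, 2015.
\bibitem{BPS} L. Boczkowski, Y. Peres, and P. Sousi, ``Sensitivity of mixing times in Eulerian digraphs,'' arXiv:1603.05639.
\bibitem{LS} R. C. Lyndon and M.-P. Sch\"utzenberger, ``The equation $a^M=b^Nc^P$ in a free group,'' \emph{Michigan Math. J.}, vol. 9, 1962.
\bibitem{OT} A. Olshevsky and J. N. Tsitsiklis, ``Degree fluctuations and the convergence time of consensus algorithms,'' arXiv:1104.0454.
\bibitem{CT} M. G. Crandall and L. Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol. 78, 1980.
\bibitem{AT} D. J. Aldous and H. Thorisson, ``Shift-coupling,'' \emph{Stochastic Process. Appl.}, vol. 44, 1993.
\end{thebibliography}
\end{document}
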